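\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Th}{{\mathcal T_h}}
\newcommand{\dTh}{{\partial\mathcal T_h}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pr}[1]{\underline{#1}}
\newcommand{\B}{\mathscr B}
\newcommand{\bn}{\bm\beta\cdot\bm n}
\newcommand{\dn}{\partial_{\bm n}}

\title{A Short Convergence Proof for an HDG Method for Dirichlet Boundary Control of Convection Diffusion PDEs: High Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Mateos, Singler, and Zhang proved a priori error estimates for a hybridizable discontinuous Galerkin (HDG) approximation of an unconstrained Dirichlet boundary control problem for a convection diffusion equation. We give a short proof of their main theorem in their setting: a convex polyhedral domain, quasi-uniform polyhedral meshes, a continuous velocity with bounded nonpositive divergence, suitably matched stabilization functions, and a state flux in $H^r$ with $r>1/2$. We write the whole discrete optimality system with one bilinear form. The estimates then follow from C\'ea's lemma and one error identity, and unique solvability is a by-product. No auxiliary discrete problem is needed. The only estimates we quote are standard bounds for $L^2$ projections and traces, and $H^2$ regularity of the Laplacian.
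\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex polyhedral domain, and let $\Gamma=\partial\Omega$. Given $f,y_d\in L^2(\Omega)$ and $\gamma>0$, the Dirichlet boundary control problem asks for the minimizer $u\in L^2(\Gamma)$ of
\begin{equation}
J(u)=\frac12\norm{y-y_d}_{L^2(\Omega)}^2+\frac\gamma2\norm{u}_{L^2(\Gamma)}^2,
\end{equation}
where the state $y$ solves
\begin{equation}\label{eq:state}
-\Delta y+\bm\beta\cdot\nabla y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,
\end{equation}
and $\nabla\cdot\bm\beta\le0$. The optimality system consists of \eqref{eq:state} and
\begin{equation}\label{eq:adjoint}
-\Delta z-\nabla\cdot(\bm\beta z)=y-y_d\ \text{ in }\Omega,\qquad z=0\ \text{ and }\ \dn z=\gamma u\ \text{ on }\Gamma.
\end{equation}

Conforming finite elements for such problems without convection are analyzed in \cite{CR,MRV,AMPR}. HDG methods \cite{CGL} were applied to the Poisson case in \cite{HSSZZ}. For the problem above, Hu, Mateos, Singler, and Zhang \cite{HMSZ} introduced an HDG method with polynomials of degree $k$ for the fluxes $\bm q=-\nabla y$ and $\bm p=-\nabla z$, and of degree $k+1$ for the states and traces. Their main result, \cite[Theorem 4.1]{HMSZ}, bounds the errors in $u$, $y$, $z$, $\bm q$, and $\bm p$ when $\bm q$ has more than half a derivative in $L^2$. For instance, if $k=1$, $\bm q\in H^{r-1/2}$, and $\bm p\in H^{r+1/2}$ with $1<r<3/2$, then the control converges with the superlinear order $r$.

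The proof in \cite{HMSZ} has seven steps. It compares the exact solution with an auxiliary HDG solution driven by the exact control, and then compares the auxiliary solution with the computed one. The same seven steps are used for low regularity solutions on simplicial meshes in \cite{GHMSZZ}. They are used again for embedded DG methods in \cite{CFSZ}, where the treatment of rough fluxes is simplified. The recent analysis of a local DG method in \cite{BHY} also passes through auxiliary discrete solutions. The weighted energy argument of \cite{CSZ} concerns a different HDG method in the convection dominated regime.

We prove \cite[Theorem 4.1]{HMSZ} by comparing the exact and computed solutions directly. There are two ingredients.
\begin{enumerate}
\item We eliminate the fluxes and regard the discrete control as the boundary part of the trace of the state. The seven HDG equations become two equations for one bilinear form, and the exact solution satisfies the same two equations (Lemma~\ref{lem:primal}). The error equations are therefore obtained by subtraction.
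\item We compare the discrete adjoint state with the exact adjoint state that belongs to the \emph{discrete} state. Both energy errors are then covered by C\'ea's lemma. The identity \eqref{eq:identity} expresses the squared error in the control and state as a sum of three terms, each containing a projection error.
\end{enumerate}
This removes the auxiliary HDG system, the second HDG operator, the error equations for the projections, and the separate uniqueness proof. One continuous dual problem remains, but the term-by-term duality computation of \cite{HMSZ} does not. We use no lemma from \cite{HMSZ}.

The individual tools are known. Analyzing a DG method through a consistent primal form is the approach of Arnold, Brezzi, Cockburn, and Marini \cite{ABCM}, and the diffusive part of our form is of the hybrid type introduced by Oikawa \cite{Oikawa}. For conforming elements, Galerkin orthogonality of the optimality system is used in \cite{MRV}, and the control law is built into the adjoint equation in \cite{DC}. The adjointness of the two HDG discretizations was observed in \cite{HMSZ}, where each error equation is also tested with the other error. The exact adjoint of the discrete state is a standard device in a posteriori analysis \cite{LY} and appears in \cite{BHY} as well. Here it also serves the purpose of the Aubin--Nitsche argument. Our contribution is the combination of these tools into a short proof.

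\section{The Dirichlet Control Problem}

We write $\norm{\cdot}_{s,\Omega}$ for the norm of $H^s(\Omega)$ or $[H^s(\Omega)]^d$. Round and angle brackets denote $L^2$ inner products over $d$- and $(d-1)$-dimensional sets, and $\norm{\cdot}_D$ is the $L^2$ norm over $D$. The outward unit normal is $\bm n$, and $\dn v=\nabla v\cdot\bm n$.

In \cite{HMSZ} the optimality system is posed in the mixed form
\begin{equation}\label{eq:mixed}
\begin{gathered}
(\bm q,\bm r)_\Omega-(y,\nabla\cdot\bm r)_\Omega+\langle u,\bm r\cdot\bm n\rangle_\Gamma=0,\qquad
(\bm p,\bm r)_\Omega-(z,\nabla\cdot\bm r)_\Omega=0,\\
\nabla\cdot(\bm q+\bm\beta y)-y\,\nabla\cdot\bm\beta=f,\qquad
\nabla\cdot(\bm p-\bm\beta z)=y-y_d,\qquad
(\gamma u+\bm p\cdot\bm n)|_\Gamma=0,
\end{gathered}
\end{equation}
for all $\bm r\in H(\mathrm{div},\Omega)$. The first line says that $\bm q=-\nabla y$, $\bm p=-\nabla z$, $y|_\Gamma=u$, and $z|_\Gamma=0$. Consequently, if the fluxes are in $H^s$ with $s>1/2$, then the states are in $H^{1+s}$, and \eqref{eq:state}--\eqref{eq:adjoint} hold as equalities in $L^2(\Omega)$ and $L^2(\Gamma)$. We use the system in this form.

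\section{HDG Formulation}

Let $\Th$ be a conforming partition of $\Omega$ into polyhedra, with mesh size $h$ and set of faces $\varepsilon_h$. Put
\[
(v,w)_\Th=\sum_{K\in\Th}(v,w)_K,\qquad \langle v,w\rangle_\dTh=\sum_{K\in\Th}\langle v,w\rangle_{\partial K},
\]
with norms $\norm{\cdot}_\Th$ and $\norm{\cdot}_\dTh$. Derivatives are taken elementwise. Fix $k\ge0$, and let $\mathcal P^k$ denote the polynomials of degree at most $k$. The discrete spaces are
\[
\bm V_h=\prod_{K\in\Th}[\mathcal P^k(K)]^d,\qquad W_h=\prod_{K\in\Th}\mathcal P^{k+1}(K),\qquad M_h=\prod_{F\in\varepsilon_h}\mathcal P^{k+1}(F).
\]
We split $M_h=M_h(o)\oplus M_h(\partial)$, where functions in $M_h(o)$ vanish on $\Gamma$ and functions in $M_h(\partial)$ vanish on the interior faces.

The unknowns of the method of \cite{HMSZ} are $\bm q_h,\bm p_h\in\bm V_h$, $y_h,z_h\in W_h$, $\widehat y_h\in M_h$, and $\widehat z_h\in M_h(o)$. The discrete control is $u_h=\widehat y_h|_\Gamma$. With the numerical fluxes
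\[
\widehat{\bm q}_h\cdot\bm n=\bm q_h\cdot\bm n+(h^{-1}+\tau_1)(y_h-\widehat y_h),\qquad
\widehat{\bm p}_h\cdot\bm n=\bm p_h\cdot\bm n+(h^{-1}+\tau_2)(z_h-\widehat z_h),
\]
where $\tau_1,\tau_2$ are stabilization functions on $\dTh$, the equations are
\begin{subequations}\label{eq:hdg}
\begin{align}
(\bm q_h,\bm r)_\Th-(y_h,\nabla\cdot\bm r)_\Th+\langle\widehat y_h,\bm r\cdot\bm n\rangle_\dTh&=0,\label{hdg:a}\\
-(\bm q_h,\nabla w)_\Th-(y_h,\nabla\cdot(\bm\beta w))_\Th+\langle\widehat{\bm q}_h\cdot\bm n+\bn\,\widehat y_h,w\rangle_\dTh&=(f,w)_\Th,\label{hdg:b}\\
(\bm p_h,\bm r)_\Th-(z_h,\nabla\cdot\bm r)_\Th+\langle\widehat z_h,\bm r\cdot\bm n\rangle_\dTh&=0,\label{hdg:c}\\
-(\bm p_h-\bm\beta z_h,\nabla w)_\Th+\langle\widehat{\bm p}_h\cdot\bm n-\bn\,\widehat z_h,w\rangle_\dTh&=(y_h-y_d,w)_\Th,\label{hdg:d}\\
\langle\widehat{\bm q}_h\cdot\bm n+\bn\,\widehat y_h,\mu\rangle_\dTh&=0,\label{hdg:e}\\
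\langle\widehat{\bm p}_h\cdot\bm n-\bn\,\widehat z_h,\mu\rangle_\dTh&=0,\label{hdg:f}\\
\langle\gamma u_h+\widehat{\bm p}_h\cdot\bm n,\nu\rangle_\Gamma&=0,\label{hdg:g}
\end{align}
\end{subequations}
for all $\bm r\in\bm V_h$, $w\in W_h$, $\mu\in M_h(o)$, and $\nu\in M_h(\partial)$. This is the scheme \cite[(3.5)]{HMSZ} analyzed in that paper. It agrees with the display \cite[(3.4)]{HMSZ} once two misprints, in (3.4b) and (3.4j), are corrected.

\section{Error Analysis}

\subsection{Assumptions and Main Result}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\Omega$, $\bm\beta$, $\gamma$, $k$, and the constants in \eqref{eq:tau} and \eqref{eq:mesh} below. Note that $h\le\operatorname{diam}\Omega\lesssim1$. Recall that $\Omega$ is convex. The velocity and the stabilization functions are required to satisfy
\begin{gather}
\bm\beta\in[C(\overline\Omega)]^d,\qquad\nabla\cdot\bm\beta\in L^\infty(\Omega),\qquad\nabla\cdot\bm\beta\le0,\label{eq:beta}\\
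\tau_1=\tau_2+\bn,\qquad\tau_2+\tfrac12\bn\ge0,\qquad|\tau_2|\lesssim h^{-1}\qquad\text{on }\dTh.\label{eq:tau}
\end{gather}

Let $\bm\Pi$, $\Pi$, and $P_M$ be the $L^2$ projections onto $\bm V_h$, $W_h$, and $M_h$. The mesh enters only through the following bounds, for $1/2<s\le k+1$:
\begin{subequations}\label{eq:mesh}
\begin{align}
\norm{\bm r-\bm\Pi\bm r}_\Th+h^{1/2}\norm{(\bm r-\bm\Pi\bm r)\cdot\bm n}_\dTh&\lesssim h^s\norm{\bm r}_{s,\Omega},&&\bm r\in[H^s(\Omega)]^d,\label{mesh:a}\\
\norm{\phi-\Pi\phi}_\Th+h^{1/2}\norm{\phi-\Pi\phi}_\dTh&\lesssim h^{1+s}\norm{\phi}_{1+s,\Omega},&&\phi\in H^{1+s}(\Omega),\label{mesh:b}\\
h^{1/2}\norm{w}_\dTh&\lesssim\norm{w}_\Th,&&w\in W_h.\label{mesh:c}
\end{align}
\end{subequations}
These bounds are classical for shape regular quasi-uniform meshes \cite{DS,DE}, and they are the ones taken as given in \cite[Section 4.2]{HMSZ}.

Finally, we assume that \eqref{eq:mixed} has a solution with
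\begin{equation}\label{eq:reg}
\bm q\in[H^{r_{\bm q}}(\Omega)]^d,\qquad\bm p\in[H^{r_{\bm p}}(\Omega)]^d,\qquad r_{\bm q}>1/2,\qquad r_{\bm p}\ge1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded convex polyhedral domain, let $k\ge0$, and assume \eqref{eq:beta}--\eqref{eq:reg}. Set $s_{\bm q}=\min\{r_{\bm q},k+1\}$ and $s_{\bm p}=\min\{r_{\bm p},k+1\}$. Then \eqref{eq:hdg} has a unique solution, and
\begin{align}
\norm{u-u_h}_\Gamma+\norm{y-y_h}_\Th&\lesssim h^{s_{\bm p}-\frac12}\norm{\bm p}_{s_{\bm p},\Omega}+h^{s_{\bm q}+\frac12}\norm{\bm q}_{s_{\bm q},\Omega},\label{main:uy}\\
\norm{\bm p-\bm p_h}_\Th+\norm{z-z_h}_\Th&\lesssim h^{s_{\bm p}-\frac12}\norm{\bm p}_{s_{\bm p},\Omega}+h^{s_{\bm q}+\frac12}\norm{\bm q}_{s_{\bm q},\Omega},\label{main:pz}\\
\norm{\bm q-\bm q_h}_\Th&\lesssim h^{s_{\bm p}-1}\norm{\bm p}_{s_{\bm p},\Omega}+h^{s_{\bm q}}\norm{\bm q}_{s_{\bm q},\Omega}.\label{main:q}
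\end{align}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 4.1]{HMSZ}. That theorem has the same bounds with additional nonnegative terms on the right. These terms are $h^{s_z-3/2}\norm{z}_{s_z,\Omega}+h^{s_y-1/2}\norm{y}_{s_y,\Omega}$ in \eqref{main:uy} and \eqref{main:pz}, and $h^{-1/2}$ times this quantity in \eqref{main:q}, where $s_y$ and $s_z$ are the Sobolev indices of the states capped at $k+2$. It also assumes that $\tau_2$ is piecewise constant and that $\nabla\nabla\cdot\bm\beta\in[L^2(\Omega)]^d$, neither of which we need. The upper bound on $|\tau_2|$ in \eqref{eq:tau} is implicit in \cite{HMSZ}, whose constants depend on the size of the stabilization in the same way; see Steps 2 and 5 there. For $k=0$, the bound \eqref{main:q} is valid but gives no convergence.
\end{remark}

\subsection{Preliminary material}

We work with pairs $\pr v=(v,\widehat v)$, consisting of a function on the elements and a single-valued function on the faces. Write $[\pr v]=v-\widehat v$ on $\dTh$. Let
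\[
X_h=W_h\times M_h,\qquad X_h(o)=W_h\times M_h(o),\qquad \pr y_h=(y_h,\widehat y_h),\qquad\pr z_h=(z_h,\widehat z_h).
\]
A function $\phi\in H^{1+s}(\Omega)$ with $s>1/2$ defines the pair $\pr\phi=(\phi,\phi|_{\varepsilon_h})$, for which $[\pr\phi]=0$. Let $X$ be the span of $X_h$ and all such pairs, with the norm
\[
\tn{\pr v}^2=\norm{v}_\Th^2+\norm{\nabla v}_\Th^2+h^{-1}\norm{[\pr v]}_\dTh^2+h\norm{\dn v}_\dTh^2+h\norm{\widehat v}_\dTh^2.
\]
The two normals on an interior face are opposite, so
\begin{equation}\label{eq:cancel}
\langle\bm b\cdot\bm n,\mu\rangle_\dTh=\langle\bm b\cdot\bm n,\mu\rangle_\Gamma\qquad\text{if $\bm b$ and $\mu$ are single-valued on the faces.}
\end{equation}

For $\pr v\in X$, define the lifting $\bm L\pr v\in\bm V_h$ and the flux $\bm Q\pr v$ by
\begin{equation}\label{eq:lift}
(\bm L\pr v,\bm r)_\Th=\langle[\pr v],\bm r\cdot\bm n\rangle_\dTh\quad\forall\bm r\in\bm V_h,\qquad\qquad\bm Q\pr v=\bm L\pr v-\nabla v.
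\end{equation}
Taking $\bm r=\bm L\pr v$ and using \eqref{mesh:c} gives
\begin{equation}\label{eq:liftbound}
\norm{\bm L\pr v}_\Th\lesssim h^{-1/2}\norm{[\pr v]}_\dTh,\qquad\text{and hence}\qquad\norm{\bm Q\pr v}_\Th\lesssim\tn{\pr v}.
\end{equation}
The bilinear form on $X\times X$ that we use is
\begin{equation}\label{eq:B}
\begin{split}
\B(\pr v,\pr w)={}&(\nabla v,\nabla w)_\Th-\langle\dn v,[\pr w]\rangle_\dTh-\langle[\pr v],\dn w\rangle_\dTh+(\bm L\pr v,\bm L\pr w)_\Th\\
&+\langle(h^{-1}+\tau_2)[\pr v],[\pr w]\rangle_\dTh+(\bm\beta\cdot\nabla v,w)_\Th-\langle\bn\,[\pr v],\widehat w\rangle_\dTh.
\end{split}
\end{equation}
The Cauchy--Schwarz inequality, applied to each term, shows that
\begin{equation}\label{eq:bounded}
|\B(\pr v,\pr w)|\lesssim\tn{\pr v}\,\tn{\pr w}\qquad\forall\pr v,\pr w\in X.
\end{equation}
If $\pr v,\pr w\in X_h$, then $\nabla v,\nabla w\in\bm V_h$. By \eqref{eq:lift}, the first line of \eqref{eq:B} is then equal to
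\begin{equation}\label{eq:firstline}
(\bm Q\pr v,\bm Q\pr w)_\Th=-(\bm Q\pr v,\nabla w)_\Th+\langle\bm Q\pr v\cdot\bm n,[\pr w]\rangle_\dTh.
\end{equation}

We first show that the discrete and exact solutions satisfy the same two equations.

\begin{lemma}\label{lem:primal}
Every solution of \eqref{eq:hdg} satisfies $\bm q_h=\bm Q\pr y_h$, $\bm p_h=\bm Q\pr z_h$, and
\begin{subequations}\label{eq:primal}
\begin{align}
\B(\pr y_h,\pr w)&=(f,w)_\Th&&\forall\pr w\in X_h(o),\label{primal:y}\\
\B(\pr v,\pr z_h)&=(y_h-y_d,v)_\Th+\gamma\langle u_h,\widehat v\rangle_\Gamma&&\forall\pr v\in X_h.\label{primal:z}
\end{align}
\end{subequations}
These equations also hold with $(\pr y,\pr z,u)$ in place of $(\pr y_h,\pr z_h,u_h)$. Moreover, for $\phi\in H^2(\Omega)\cap H^1_0(\Omega)$,
\begin{equation}\label{eq:green}
\B(\pr v,\pr\phi)=(-\Delta\phi-\nabla\cdot(\bm\beta\phi),v)_\Th+\langle\dn\phi,\widehat v\rangle_\Gamma\qquad\forall\pr v\in X.
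\end{equation}
\end{lemma}

\begin{proof}
Integration by parts in \eqref{hdg:a} and \eqref{hdg:c} gives the formulas for $\bm q_h$ and $\bm p_h$. Since $\tau_1=\tau_2+\bn$,
\[
\widehat{\bm q}_h\cdot\bm n+\bn\,\widehat y_h=\bm q_h\cdot\bm n+(h^{-1}+\tau_2)[\pr y_h]+\bn\,y_h.
\]
Subtract \eqref{hdg:e} with $\mu=\widehat w$ from \eqref{hdg:b}, use \eqref{eq:firstline}, and integrate $(y_h,\nabla\cdot(\bm\beta w))_\Th$ by parts. The result is
\[
(\bm Q\pr y_h,\bm Q\pr w)_\Th+\langle(h^{-1}+\tau_2)[\pr y_h],[\pr w]\rangle_\dTh+(\bm\beta\cdot\nabla y_h,w)_\Th-\langle\bn\,y_h,\widehat w\rangle_\dTh=(f,w)_\Th.
\]
This is \eqref{primal:y}, because $\langle\bn\,\widehat y_h,\widehat w\rangle_\dTh=0$ by \eqref{eq:cancel}. Next take $w=v$ in \eqref{hdg:d}, and subtract \eqref{hdg:f} and \eqref{hdg:g} with $\mu+\nu=\widehat v$. As $\widehat z_h=0$ on $\Gamma$, we get
\[
-(\bm p_h-\bm\beta z_h,\nabla v)_\Th+\langle\widehat{\bm p}_h\cdot\bm n-\bn\,\widehat z_h,[\pr v]\rangle_\dTh=(y_h-y_d,v)_\Th+\gamma\langle u_h,\widehat v\rangle_\Gamma.
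\]
By \eqref{eq:firstline}, the left side is $\B(\pr v,\pr z_h)$.

The pairs $\pr y$ and $\pr\phi$ have zero jump and zero lifting, so
\begin{align*}
\B(\pr y,\pr w)&=(\nabla y,\nabla w)_\Th-\langle\dn y,w-\widehat w\rangle_\dTh+(\bm\beta\cdot\nabla y,w)_\Th,\\
\B(\pr v,\pr\phi)&=(\nabla v,\nabla\phi+\bm\beta\phi)_\Th-\langle v-\widehat v,(\nabla\phi+\bm\beta\phi)\cdot\bm n\rangle_\dTh.
\end{align*}
The fields $\nabla y$ and $\nabla\phi+\bm\beta\phi$ have divergence in $L^2(\Omega)$ and single-valued $L^2$ traces on the faces; for $\nabla y$ the latter uses $r_{\bm q}>1/2$. Apply Green's formula on each element, and then \eqref{eq:cancel}. For $\pr w\in X_h(o)$, the first line becomes $(-\Delta y+\bm\beta\cdot\nabla y,w)_\Th=(f,w)_\Th$. The second line becomes \eqref{eq:green}. Taking $\phi=z$ and using \eqref{eq:adjoint} gives \eqref{primal:z} for the exact solution.
\end{proof}

The next result is C\'ea's lemma for $\B$. Its proof includes the gradient bound and the discrete Poincar\'e inequality that \cite{HMSZ} takes from \cite{QS}. For the latter we use the classical multiplier $\bm x$.

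\begin{lemma}\label{lem:cea}
Let $\pr v\in X$, and suppose that $\B(\pr v,\cdot)$ or $\B(\cdot,\pr v)$ vanishes on $X_h(o)$. Then
\[
\tn{\pr v}\lesssim\tn{\pr v-\pr w}\qquad\forall\pr w\in X_h(o).
\]
\end{lemma}

\begin{proof}
Let $\pr w\in X_h(o)$ and $S^2=\norm{\nabla w}_\Th^2+h^{-1}\norm{[\pr w]}_\dTh^2$. Let $\bm b$ be a continuous field with bounded divergence. Green's formula, \eqref{eq:cancel}, and $w^2-\widehat w^2=[\pr w]^2+2[\pr w]\widehat w$ give
\begin{equation}\label{eq:b}
(\bm b\cdot\nabla w,w)_\Th-\langle\bm b\cdot\bm n\,[\pr w],\widehat w\rangle_\dTh=\tfrac12\langle\bm b\cdot\bm n\,[\pr w],[\pr w]\rangle_\dTh-\tfrac12((\nabla\cdot\bm b)w,w)_\Th.
\end{equation}
Take $\bm b=\bm\beta$. The sign conditions in \eqref{eq:beta} and \eqref{eq:tau}, followed by \eqref{eq:liftbound}, yield
\[
\B(\pr w,\pr w)\ge\norm{\bm L\pr w-\nabla w}_\Th^2+h^{-1}\norm{[\pr w]}_\dTh^2\gtrsim S^2.
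\]
Now take $\bm b(\bm x)=\bm x$. The last term in \eqref{eq:b} is $-\frac d2\norm{w}_\Th^2$, and each of the other three is at most $CS\tn{\pr w}$ in absolute value. Together with \eqref{mesh:c}, this gives $\tn{\pr w}^2\lesssim\norm{w}_\Th^2+S^2\lesssim S\tn{\pr w}$. Hence $\tn{\pr w}^2\lesssim S^2\lesssim\B(\pr w,\pr w)$.

By hypothesis, $\B(\pr w,\pr w)$ equals $\B(\pr w-\pr v,\pr w)$ or $\B(\pr w,\pr w-\pr v)$. Thus $\tn{\pr w}\lesssim\tn{\pr v-\pr w}$ by \eqref{eq:bounded}, and the triangle inequality finishes the proof.
\end{proof}

Last, we restate \eqref{eq:mesh} in the norm of $X$. Put $I\phi=(\Pi\phi,P_M\phi)\in X_h$. Note that $I\phi\in X_h(o)$ if $\phi|_\Gamma=0$.

\begin{lemma}\label{lem:approx}
If $\phi\in H^{1+s}(\Omega)$ and $1/2<s\le k+1$, then
\[
\tn{\pr\phi-I\phi}+h^{-1/2}\norm{\phi-P_M\phi}_\dTh\lesssim h^s\norm{\nabla\phi}_{s,\Omega}.
\]
\end{lemma}

\begin{proof}
Neither side changes if we subtract the mean of $\phi$, so we may assume $\norm{\phi}_{1+s,\Omega}\lesssim\norm{\nabla\phi}_{s,\Omega}$. The traces of $\Pi\phi$ have degree at most $k+1$, so $\norm{\phi-P_M\phi}_\dTh\le\norm{\phi-\Pi\phi}_\dTh$. Therefore \eqref{mesh:b} bounds all terms without derivatives. For the two remaining terms, write $\nabla(\phi-\Pi\phi)=(\nabla\phi-\bm\Pi\nabla\phi)+\bm r$ with $\bm r\in\bm V_h$. The first part is covered by \eqref{mesh:a}. Since $\nabla\cdot\bm r\in W_h$,
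\[
\norm{\bm r}_\Th^2=(\nabla(\phi-\Pi\phi),\bm r)_\Th=\langle\phi-\Pi\phi,\bm r\cdot\bm n\rangle_\dTh.
\]
Then \eqref{mesh:b} and \eqref{mesh:c} give $\norm{\bm r}_\Th+h^{1/2}\norm{\bm r}_\dTh\lesssim h^s\norm{\nabla\phi}_{s,\Omega}$.
\end{proof}

\subsection{Proof of Main Result}

Fix any solution of \eqref{eq:hdg}; existence and uniqueness are deduced at the end. Set
\[
E^2=\norm{y-y_h}_\Th^2+\gamma\norm{u-u_h}_\Gamma^2,\qquad\eta_{\bm q}=h^{s_{\bm q}}\norm{\bm q}_{s_{\bm q},\Omega},\qquad\eta_{\bm p}=h^{s_{\bm p}}\norm{\bm p}_{s_{\bm p},\Omega}.
\]
By Lemma~\ref{lem:approx} and $u=y|_\Gamma$,
\begin{equation}\label{eq:proj}
\tn{\pr y-Iy}+h^{-1/2}\norm{u-P_Mu}_\Gamma\lesssim\eta_{\bm q},\qquad\tn{\pr z-Iz}\lesssim\eta_{\bm p}.
\end{equation}

\subsubsection{Step 1: The error equations.}

Let $\Psi\in H^1_0(\Omega)$ solve
\[
-\Delta\Psi-\nabla\cdot(\bm\beta\Psi)=y-y_h.
\]
This problem is coercive by \eqref{eq:beta}, so $\norm{\Psi}_{1,\Omega}\lesssim E$. The equation then gives $\norm{\Delta\Psi}_\Omega\lesssim E$. On a bounded convex domain, every $\phi\in H_0^1(\Omega)$ with $\Delta\phi\in L^2(\Omega)$ lies in $H^2(\Omega)$ and satisfies $\norm{\phi}_{2,\Omega}\lesssim\norm{\Delta\phi}_\Omega$ \cite[Theorem 3.2.1.2]{Grisvard}. Hence
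\begin{equation}\label{eq:Psi}
\norm{\Psi}_{2,\Omega}+\norm{\dn\Psi}_\Gamma\lesssim E.
\end{equation}
The function $z-\Psi$ solves the adjoint equation with right side $y_h-y_d$, which is the right side that defines $z_h$. We therefore put
\[
\pr e=\pr y-\pr y_h,\qquad\pr\theta=\pr z-\pr\Psi-\pr z_h,\qquad g=\gamma(u-u_h)-\dn\Psi.
\]

\begin{lemma}
We have
\begin{subequations}
\begin{align}
\B(\pr e,\pr w)&=0&&\forall\pr w\in X_h(o),\label{err:a}\\
\B(\pr v,\pr\theta)&=\langle g,\widehat v\rangle_\Gamma&&\forall\pr v\in X_h,\label{err:b}\\
E^2&=\B(\pr e,\pr\Psi)+\langle g,u-u_h\rangle_\Gamma.\label{err:c}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Subtracting the discrete equations \eqref{eq:primal} from the exact ones gives \eqref{err:a} and
\[
\B(\pr v,\pr z-\pr z_h)=(y-y_h,v)_\Th+\gamma\langle u-u_h,\widehat v\rangle_\Gamma\qquad\forall\pr v\in X_h.
\]
By \eqref{eq:green},
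\[
\B(\pr v,\pr\Psi)=(y-y_h,v)_\Th+\langle\dn\Psi,\widehat v\rangle_\Gamma\qquad\forall\pr v\in X.
\]
The difference of these two equations is \eqref{err:b}. The second one with $\pr v=\pr e$ gives \eqref{err:c}.
\end{proof}

\subsubsection{Step 2: Energy estimates.}

\begin{lemma}\label{lem:energy}
We have $\tn{\pr e}\lesssim\eta_{\bm q}+h^{-1/2}E$ and $\tn{\pr\theta}\lesssim\eta_{\bm p}+hE$.
\end{lemma}

\begin{proof}
By \eqref{err:a} and \eqref{err:b}, Lemma~\ref{lem:cea} applies to both $\pr e$ and $\pr\theta$. Let $\nu\in M_h(\partial)$ equal $P_Mu-u_h=P_M(u-u_h)$ on $\Gamma$. For $\pr e$, choose $\pr w=Iy-\pr y_h-(0,\nu)\in X_h(o)$ to get
\[
\tn{\pr e}\lesssim\tn{\pr y-Iy}+\tn{(0,\nu)}\lesssim\eta_{\bm q}+h^{-1/2}\norm{u-u_h}_\Gamma.
\]
For $\pr\theta$, choose $\pr w=I(z-\Psi)-\pr z_h\in X_h(o)$. Lemma~\ref{lem:approx} with $s=1$ and \eqref{eq:Psi} give
\[
\tn{\pr\theta}\lesssim\tn{\pr z-Iz}+\tn{\pr\Psi-I\Psi}\lesssim\eta_{\bm p}+hE.\qedhere
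\]
\end{proof}

\subsubsection{Step 3: Estimate for the control and the state.}

\begin{lemma}\label{lem:E}
We have $E\lesssim\eta:=h^{-1/2}\eta_{\bm p}+h^{1/2}\eta_{\bm q}$.
\end{lemma}

\begin{proof}
Take $\pr v=Iy-\pr y_h=\pr e-(\pr y-Iy)$ in \eqref{err:b}:
\[
0=\B(\pr e,\pr\theta)-\B(\pr y-Iy,\pr\theta)-\langle g,P_Mu-u_h\rangle_\Gamma.
\]
Add this to \eqref{err:c}. Since $\pr\Psi+\pr\theta=\pr z-\pr z_h$, and since \eqref{err:a} allows us to replace $\pr z_h$ by $Iz$, we obtain
\begin{equation}\label{eq:identity}
E^2=\B(\pr e,\pr z-Iz)-\B(\pr y-Iy,\pr\theta)+\langle g,u-P_Mu\rangle_\Gamma.
\end{equation}
By \eqref{eq:Psi}, $\norm{g}_\Gamma\lesssim E$. Hence \eqref{eq:bounded}, \eqref{eq:proj}, and Lemma~\ref{lem:energy} yield
\[
E^2\lesssim(\eta_{\bm q}+h^{-1/2}E)\,\eta_{\bm p}+\eta_{\bm q}\,(\eta_{\bm p}+hE)+h^{1/2}\eta_{\bm q}E\lesssim\eta^2+\eta E,
\]
where we used $\eta_{\bm p}\eta_{\bm q}\le\eta^2$ and $h\lesssim1$. Young's inequality gives the claim.
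\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:E} is \eqref{main:uy}. By Lemma~\ref{lem:primal},
\[
\bm p-\bm p_h=\bm Q\pr\theta-\nabla\Psi,\qquad z-z_h=\theta+\Psi,\qquad\bm q-\bm q_h=\bm Q\pr e.
\]
From \eqref{eq:liftbound}, \eqref{eq:Psi}, and Lemmas~\ref{lem:energy} and~\ref{lem:E}, we conclude that
\[
\norm{\bm p-\bm p_h}_\Th+\norm{z-z_h}_\Th\lesssim\eta_{\bm p}+E\lesssim\eta,\qquad
\norm{\bm q-\bm q_h}_\Th\lesssim\eta_{\bm q}+h^{-1/2}E\lesssim h^{-1/2}\eta.
\]
These are \eqref{main:pz} and \eqref{main:q}.

Finally, \eqref{eq:hdg} is a square linear system. Let $f=y_d=0$, and apply Steps 1--3 to any discrete solution and the zero solution of \eqref{eq:mixed}. Then $\eta_{\bm p}=\eta_{\bm q}=0$, so $E=0$, $\Psi=0$, and $\pr e=\pr\theta=0$. Thus $\pr y_h$, $\pr z_h$, and their fluxes vanish. The system is therefore uniquely solvable for all data.
\end{proof}

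\section{Conclusion}

On convex polyhedral domains, and under assumptions \eqref{eq:beta}--\eqref{eq:reg}, the error estimates of \cite{HMSZ} follow from one consistent bilinear form, two applications of C\'ea's lemma, and the identity \eqref{eq:identity}. The argument covers every dimension $d\ge2$ and every degree $k\ge0$, and it needs no smallness condition on $h$. As in the original theorem, the regularity of the exact solution is a hypothesis; conditions that guarantee it in two dimensions are given in \cite[Corollary 4.2]{HMSZ}. Our form contains the trace of $\nabla y$ on the faces, so the proof does not cover the case $r_{\bm q}\le1/2$ treated in \cite{GHMSZZ}.

\end{document}
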